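# An All-or-Nothing Law for Prior Knowledge in Zero-Violation Safety with Bounded Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a constant factor, how much must be known about the input matrix of a control-affine system to keep it safe at a sampling rate independent of the dimension. The system has $d$ states, $p\ge d$ bounded inputs, a well-conditioned Lipschitz input matrix, and an unknown bounded drift with unknown Lipschitz constant. Controllers are deterministic and hold their input between samples. A constant number of bits per matrix entry permits a constant rate. In contrast, no description made of at most $c\,dp$ bits and continuous real features permits a worst-case rate below order $p$, or a subexponential rate when a fixed fraction of the inputs is redundant. In the square and redundant cases, controllers with no prior description attain these orders of growth. When $d/p\to0$, the threshold is exactly $-\frac12\log_2(1-\sigma^2)$ bits per entry, where $\sigma$ is the ratio of drift to control authority. The main tool is a structure theorem for large sets of orthogonal matrices.

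## I. Introduction

A safety filter can offset an unknown drift by pushing against it, provided it knows which way its inputs push. Ray, Nakahira and Kar [1] obtain zero-violation safety from a number of samples that does not grow with the dimension. They assume that the singular vectors of the $d\times p$ input matrix are known, which amounts to order $dp$ real numbers. They ask for the least information that makes safety possible, but their lower bound counts only samples. It leaves open whether a much smaller description of the input matrix would do.

We count prior knowledge and samples together, and ask three questions.

1. *Necessary knowledge:* How large must a description of the input matrix be to permit a dimension-free sampling rate?
2. *Partial knowledge:* How many samples does a smaller description save?
3. *Pretraining:* Can a compact safety filter trained in a simulator avoid these limits?

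We answer them for bounded inputs, a bounded drift with no known Lipschitz constant, and a well-conditioned Lipschitz input matrix of full row rank. The first two results concern deterministic sample-and-hold controllers. All lower bounds are worst-case statements in sufficiently large dimension.

1. *All or nothing* (Theorems III.1 and III.3). With $Cdp$ bits, a constant rate suffices. With $cdp$ bits and continuous real features, however they are chosen, the optimal rate is $\Theta(d)$ if $p=d$ and $e^{\Theta(p)}$ if $p\ge(1+\alpha)d$. These are also the optimal orders with no description at all. So the amount of knowledge assumed in [1] is necessary in this model, up to a constant factor.
2. *An exact threshold* (Theorem III.4). When $d/p\to0$, we find the critical number of bits per entry and the exact exponent of the optimal rate below it.
3. *A limit on pretraining* (Theorem IV.1). Let $p=d$, and let the description come from a simulator with an arbitrarily small fixed error. Then the linear lower bound holds even with known constant drift, unbounded inputs and randomized controllers.

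**Related Work.** Model-free safety filters based on funnel control assume a sign-definite input gain [2], [3]. Other methods learn the effect of the inputs along the current trajectory, using known regularity bounds [4], [5]. Exponential lower bounds for learning to control linear systems appear in [6], [7], and limits on safe adaptation in [8]. Invariance entropy counts the control signals needed for a given system; see [9]. Our question differs from these because the designer may choose an arbitrary description of the plant, limited only in size.

The closest lower bound is due to Dereziński, Epperly and Meyer [10]; see also [11]. They show that solving an orthogonal linear system takes $\Omega(d)$ matrix–vector products when the transpose is unavailable. Their algorithm has no prior information about the matrix, and the last step of our square lower bound is their hidden Haar argument. The new step reduces the problem with order $d^2$ bits or real features to that case. For inverting permutations, advice can be traded gradually against queries [12], [13]. Here, below the threshold, no such trade changes the linear order.

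Our proofs also borrow Gromov's waist theorem [14], the semigroup interpolation of Otto and Villani [15], the device of fixing coordinates until a distribution is dense [16], successive refinement from source coding [17], and the perceptron potential [18]. Restricting to a random subspace to make a norm comparable to its average is the idea behind Milman's proof of Dvoretzky's theorem.

**Organization of the paper.** Section II gives the model. Section III states the limits and the algorithm that meets them. Section IV treats pretrained filters, and Section V concludes. The proofs are in the Appendix.

**Notation.** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Distances in the last two are $\operatorname{dist}$ and $\operatorname{dist}_F$. For a subspace $K$, $P_K$ is the orthogonal projector, and $SO(K)$ is the group of rotations that fix $K^\perp$ pointwise. We put
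$$\mathcal V=\{Q\in\mathbb R^{d\times p}:QQ^\top=I\},$$
and $\mu$ is the uniform probability measure on $\mathcal V$. The matrix $\Pi=[I_d\ 0]$ selects the first $d$ rows.

## II. Model and Problem Statement

**System model.** We consider
$$\dot x_t=f(x_t)+g(x_t)u_t,\qquad x_t\in\mathbb R^d,\quad u_t\in\mathbb R^p,\quad |u_t|\le1,\quad p\ge d. \tag{1}$$
Constants $\sigma\in(0,1)$, $\kappa\ge1$ and $L\ge0$ are known.

1. *Assumption 1.* The drift $f$ is Lipschitz and $|f|\le\sigma$. No bound on its Lipschitz constant is known.
2. *Assumption 2.* The map $g$ is $L$-Lipschitz in operator norm. Its values lie in the set $\mathcal G$ of matrices whose $d$ singular values belong to $[1,\kappa]$.

As in [1], $g$ has full row rank. Unlike [1], we bound the input and sample at a finite rate.

**Safety specifications.** Let $\mathcal S=\{\phi\ge0\}$ have diameter at most $D$, and let $\mathcal S_\theta=\{\phi\ge\theta\}$ be nonempty for a given $\theta>0$. We assume that $\nabla\phi$ is $\Lambda$-Lipschitz, that $|\nabla\phi|\le\Lambda$ on $\mathcal S$, and that $|\nabla\phi|\ge1$ on $\{0\le\phi\le\theta\}$. An example in every dimension is $\phi(x)=1-|x|^2$, with $\theta=3/4$ and $D=\Lambda=2$.

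**Problem statement and design objectives.** A *description* with $B$ bits and $k$ features is a map
$$\chi=(\chi_1,\chi_2):\mathcal G\to\{0,1\}^B\times\mathbb R^k,$$
where $\chi_1$ is Borel and $\chi_2$ is continuous. The features are known exactly. Continuity prevents the whole matrix from being packed into the digits of one number.

At time $t_j=j/N$, the controller reads $x_j:=x_{t_j}$ and $\chi(g(x_j))$. A *policy* chooses $u_j$ as a Borel function of all readings so far and holds it until $t_{j+1}$. Memory and computation are unrestricted.

**Definition II.1.** A description and a policy are *safe at rate $N$* if $x_t\in\mathcal S$ for all $t\ge0$, for every $x_0\in\mathcal S_\theta$ and every $(f,g)$ satisfying Assumptions 1 and 2. We write $N^*(B,k)$ for the infimum of such $N$ over all descriptions and policies.

The positive constants $c,C$ depend only on $\sigma,\kappa,L,D,\Lambda,\theta$ and on any subscripts. They never depend on $d$ or $p$.

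## III. Fundamental Limits and Safe Control Algorithm

We first state what no description can achieve, and then give a filter that meets these limits.

**Theorem III.1 (Fundamental limit).** *In the model of Section II:*

1. *If $p\ge C$ and $B+k\le c\,dp$, then $N^*(B,k)\ge cp$.*
2. *Let $\alpha>0$. If $p\ge(1+\alpha)d$, $p\ge C_\alpha$ and $B+k\le c_\alpha dp$, then $N^*(B,k)\ge e^{c_\alpha p}$.*

*Both bounds hold even if $g$ is known to be a constant matrix in $\mathcal V$.*

The proof is in Appendix C. The difficulty is that a description of this size can determine a positive fraction of the matrix. It can also impose arbitrary relations that reveal further parts once samples arrive. The next theorem shows that, up to a small error, a large part of the matrix always remains unconstrained.

Call $E\subset\mathcal V$ *$\eta$-large* if
$$\mu\{Q:\operatorname{dist}_F(Q,E)\le\eta\sqrt d\}\ge e^{-\eta^2dp}.$$

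**Theorem III.2 (Structure of large sets).** *Let $\varepsilon,\alpha>0$. There are $\eta,\beta>0$ such that the following hold for all sufficiently large $p$ and every $\eta$-large $E\subset\mathcal V$.*

1. *If $p=d$, there are $Q_0\in O(d)$ and a subspace $K$ with $\dim K\ge\beta d$ such that*
$$\mathbb E\operatorname{dist}(RQ_0,E)\le\varepsilon\quad\text{for }R\text{ uniform in }SO(K).$$
2. *If $p\ge(1+\alpha)d$, there are $Q_0\in\mathcal V$ and $i\le d$ such that $\mathbb E\operatorname{dist}(Q_\xi,E)\le\varepsilon$. Here $Q_\xi$ is $Q_0$ with row $i$ replaced by a uniform unit vector $\xi\in\ker Q_0$.*

The proof is in Appendix B. The hypothesis uses the normalized Frobenius norm, while the conclusion uses the much stronger operator norm. This matters because a bounded drift can hide an error of small operator norm whatever inputs are played.

For achievability we use the following filter, with a constant $\delta>0$.

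> **Algorithm 1 (Safety filter).** At each sampling time $t_j$:
>
> 1. If $\phi(x_j)>\theta$, play the nominal input, which may be any vector of norm at most one.
> 2. Otherwise set $n_j=\nabla\phi(x_j)/|\nabla\phi(x_j)|$ and play the input proposed by the correction rule.
> 3. After a correction, compute $a_j=N(x_{j+1}-x_j)$. If $\langle n_j,a_j\rangle<\delta$, declare a *miss* and update the rule.

*List rule.* Suppose that, for each unit vector $n$, the value $\chi(g(x))$ determines a list of at most $m$ inputs, one of which satisfies
$$\langle n,g(x)u\rangle\ge\sigma+2\delta. \tag{2}$$
Divide time into windows of a small constant length $\ell$. At the first correction in each window, compute the list for the current $n_j$ and start at its first entry. Move to the next entry after each miss.

*Perceptron rule, for $p=d$.* Let $\delta=(1-\sigma)/(4\kappa)$. Keep a matrix $A$, initially zero. Play a unit vector $u_j$ for which $Au_j$ is a nonnegative multiple of $n_j$. One exists because $A$ is either invertible or has a nontrivial kernel. After a miss, add $\delta(\kappa+1)^{-2}a_ju_j^\top$ to $A$ and clip the singular values at $\kappa$.

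**Theorem III.3 (Achievable rates).** *In the model of Section II, for every nominal controller, Algorithm 1 with a suitable rule is safe:*

1. *at every rate $N\ge C$, using at most $Cdp$ bits;*
2. *at every rate $N\ge Cd$, using no description, if $p=d$;*
3. *at every rate $N\ge e^{Cp}$, using no description.*

The proof is in Appendix D. Together, Theorems III.1 and III.3 give the following values of $N^*$.

| | No description | $B+k\le c\,dp$ | $B\ge C\,dp$ |
|---|---|---|---|
| $p=d$ | $\Theta(d)$ | $\Theta(d)$ | $O(1)$ |
| $p\ge(1+\alpha)d$, $\alpha$ fixed | $e^{\Theta(p)}$ | $e^{\Theta(p)}$ | $O(1)$ |

With many more inputs than states, the transition can be located exactly.

**Theorem III.4 (Exact threshold).** *Let $b^*=-\frac12\log_2(1-\sigma^2)$. In the model of Section II, let $p\to\infty$ with $d/p\to0$ and $B/(dp)\to b\in[0,\infty)$. Then*
$$N^*(B,0)=2^{(b^*-b+o(1))p}\ \text{ if }b<b^*,\qquad N^*(B,0)=O(1)\ \text{ if }b>b^*.$$

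The proof is in Appendix E. The threshold does not depend on $\kappa$, on $L$ or on the safe set. Below it, to leading order, each halving of the sampling rate costs $d$ bits.

## IV. Application to Safe Exploration for RL Algorithms

Algorithm 1 accepts any nominal input in the unit ball, so it can protect a policy during learning. Another approach is to train a safety filter in a simulator and then transfer it to the plant. A filter stored in $B$ bits is a $B$-bit description of the simulator. The following result limits such transfers, and it needs neither a rough drift nor an input bound.

**Theorem IV.1 (Inexact simulator).** *Let $\varepsilon>0$, $p=d\ge C_\varepsilon$, $B+k\le c_\varepsilon d^2$ and $N\le c_\varepsilon d$. Consider plants $\dot x=f+Mu$, where $f$ is a known constant vector with $|f|\le\sigma$ and $M$ is orthogonal. The controller receives $\chi(Q)$ for an orthogonal matrix $Q$ with $\|M-Q\|\le\varepsilon$.*

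*For every description, every $x_0\in\mathcal S$ and every randomized policy of rate $N$, even with unbounded inputs, there is such a triple $(f,M,Q)$ for which the state leaves $\mathcal S$ with probability at least $1/2$.*

The proof is in Appendix C. If $\varepsilon<1-\sigma$ and $Q$ itself is known, the list rule with the single entry $Q^\top n$ is safe at a constant rate. So the simulator is accurate enough, and the loss comes from compressing it.

## V. Conclusion and Future Work

In the model studied here, dimension-free safety requires a description of the input matrix whose size is proportional to the number of entries. The constants in Theorem III.1 are small powers of $\sigma$ and have not been optimized. We do not know the exact threshold when $p/d$ is fixed. The results do not cover underactuated systems, or an exact simulator combined with a known Lipschitz bound on the drift.

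# APPENDIX

## A. Standard Facts

**(F1)** Let $X$ be $n\times m$, with $m\le n$ and independent $\mathcal N(0,1/n)$ entries. Then $\mathbb E\|X\|\le1+\sqrt{m/n}$ and $\mathbb E s_{\min}(X)\ge1-\sqrt{m/n}$. All singular values lie within $\sqrt{m/n}+s$ of $1$, except with probability $2e^{-ns^2/2}$. For fixed $A$, the Chevet–Gordon inequality gives
$$\mathbb E\|AX\|\le(\|A\|_F+\sqrt m\,\|A\|)/\sqrt n.$$
See [19], [20].

**(F2)** If $\xi$ is uniform on the unit sphere of $\mathbb R^n$, $|u|\le1$ and $0<s<1$, then $\Pr[\langle\xi,u\rangle\ge s]\le(1-s^2)^{(n-1)/2}$. For $\delta\le1$, every subset of the unit ball of an $n$-dimensional normed space has a $\delta$-net of size at most $(3/\delta)^n$.

**(F3)** Let $W$ be a standard Gaussian vector in $\mathbb R^n$, and let $k\le n$. Every continuous map $\mathbb R^n\to\mathbb R^k$ has a fiber whose distance from $W$ is stochastically dominated by the norm of a standard Gaussian vector in $\mathbb R^k$ [14].

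**(F4)** Let $\rho_s,\rho_s'$ be the densities obtained by convolving two compactly supported laws with $\mathcal N(0,sI)$. The heat equation and integration by parts give the relative de Bruijn identity [21]:
$$\frac{d}{ds}\mathrm{KL}(\rho_s\|\rho_s')=-\frac12\,\mathbb E_{\rho_s}|\nabla\log(\rho_s/\rho'_s)|^2.$$

**(F5)** Let $J_n$ be the $n\times n$ block diagonal matrix with blocks $\frac{2\pi j}{n}\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, $1\le j\le n/2$, and a final zero if $n$ is odd. Let $R_n\in SO(n)$ have a law invariant under conjugation by $O(n)$. Suppose its empirical eigenvalue distribution converges in probability to the uniform law on the circle. Then $R_n$ can be coupled with a uniform $U\in O(n)$ so that
$$\mathbb E\|R_n-Ue^{J_n}U^\top\|\to0.$$
Indeed, $R_n$ is distributed as an independent uniform conjugate of its normal form. Convergence to the uniform law implies uniform convergence of the sorted rotation angles. Uniform rotations satisfy the hypothesis [22].

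## B. Proof of Theorem III.2

We smooth a distribution on $E$ so that its score is small in Frobenius norm. On a random subspace, that score is then small in operator norm. This allows a rotation of the subspace to be resampled without moving far from $E$. In this section $C$ is an absolute constant.

**Lemma B.1 (Smoothing).** *Let $E$ be $\eta$-large and $0<\tau\le1$. There are $t\in[\tau/2,\tau]$ and a random $G\in O(p)$, with $\Pi G$ in the closure of $E$, such that the following holds. Let $Z$ be an independent $p\times p$ matrix with independent $\mathcal N(0,1/p)$ entries, and let $\rho$ be the density of $Y=G+tZ$. Let $\Gamma$ be the skew-symmetric part of $p^{-1}\nabla\log\rho(Y)Y^\top$. Then*
$$\mathbb E\|\Gamma\|\le C/\tau,\qquad \mathbb E\|\Gamma\|_F\le C\eta\sqrt d/\tau^2. \tag{3}$$

*Proof.* Let $G^0$ be uniform in $O(p)$. Let $G'$ have the law of $G^0$ conditioned on $\operatorname{dist}_F(\Pi G^0,E)\le\eta\sqrt d$. Let $G$ be a measurably chosen Frobenius-nearest point to $G'$ in the compact set $\{G\in O(p):\Pi G\in\overline E\}$.

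We claim that $\|G-G'\|_F^2\le2\eta^2d$. If the row spaces of $Q,Q'\in\mathcal V$ have principal angles $\vartheta_i$, then $\|Q-Q'\|_F^2\ge2\sum_i(1-\cos\vartheta_i)$. The orthogonal complements have the same nonzero principal angles. So any orthonormal basis of one complement is within squared distance $2\sum_i(1-\cos\vartheta_i)$ of an orthonormal basis of the other. Completing a nearest point of $\overline E$ in this way proves the claim.

Let $\rho_t,\rho_t',\rho_t^0$ be the densities of $G+tZ$, $G'+tZ$ and $G^0+tZ$. Convexity of relative entropy gives $\mathrm{KL}(\rho_t\|\rho'_t)\le\eta^2dp/t^2$. Also $\rho'_t\le e^{\eta^2dp}\rho_t^0$. Hence
$$\mathrm{KL}(\rho_t\|\rho_t^0)\le2\eta^2dp/t^2\qquad(t\le1).$$
By (F4), the derivative of the left side in $t$ is $-(t/p)I_t$, where $I_t=\mathbb E_{\rho_t}\|\nabla\log(\rho_t/\rho^0_t)\|_F^2$. Integrating over $[\tau/2,\tau]$ yields a $t$ with $I_t\le C\eta^2dp^2/\tau^4$.

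The density $\rho_t^0$ is invariant under left multiplication by $O(p)$, so $\nabla\log\rho_t^0(Y)Y^\top$ is symmetric. Therefore
$$\|\Gamma\|_F\le p^{-1}\|\nabla\log(\rho_t/\rho_t^0)(Y)\|_F\,\|Y\|.$$
Cauchy–Schwarz and $\mathbb E\|Y\|^2\le C$ give the second bound in (3). The first follows from $\nabla\log\rho(Y)=-(p/t)\,\mathbb E[Z\mid Y]$ and $\mathbb E[\|Z\|\|Y\|]\le C$. ∎

**Lemma B.2.** *Let $\gamma=\mathcal N(0,I/q)$ on a Euclidean space. Let $\nu=e^V\gamma$ be a probability measure, with $V$ smooth and bounded and $\nabla V$ of at most linear growth. If $F$ is bounded and $1$-Lipschitz for some norm $\|\cdot\|$, then*
$$|\mathbb E_\nu F-\mathbb E_\gamma F|\le q^{-1}\,\mathbb E_\nu\|\nabla V\|.$$

*Proof.* Put $F_s(x)=\mathbb E F(e^{-s}x+\sqrt{1-e^{-2s}}X)$ with $X\sim\gamma$. Then $\partial_sF_s=q^{-1}\Delta F_s-\langle x,\nabla F_s\rangle$, and integration by parts gives
$$\frac{d}{ds}\mathbb E_\nu F_s=-q^{-1}\,\mathbb E_\nu\langle\nabla F_s,\nabla V\rangle.$$
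The function $F_s$ is $e^{-s}$-Lipschitz for the same norm, so $|\langle\nabla F_s,\nabla V\rangle|\le e^{-s}\|\nabla V\|$. Integrate over $s>0$. ∎

**Lemma B.3 (Resampling).** *In the setting of Lemma B.1, let $X$ be a $p\times m$ matrix independent of $(G,Z)$. Suppose one rectangular block of $X$ has independent $\mathcal N(0,1/q)$ entries and the other entries are constant. Let $J$ be skew-symmetric with $\|J\|\le\pi$. Put $S(X)=\exp(XJX^\top)$, and let $P_X$ project onto the range of $X$. Then there is a fixed $H\in O(p)$ with*
$$\mathbb E\operatorname{dist}(\Pi S(X)H,E)\le4\tau+\frac{8\pi^2p}{q}\,\mathbb E\big[\|X\|\,\|\Gamma P_X\|\big]+4\Pr[\|X\|>2]. \tag{4}$$

*Proof.* Let $Y_0=S(X)^{-1}Y$, and let $\gamma$ be the law of the Gaussian block. Multiplication by the orthogonal matrix $S(X)$ preserves Lebesgue measure. So the conditional law of the block given $Y_0$ is $\nu=e^V\gamma$, where
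$$V(X)=\log\rho(S(X)Y_0)+\text{const}.$$

Write $A=XJX^\top$. Its differential satisfies $(\mathrm dS)S^{-1}=\int_0^1e^{rA}(\mathrm dA)e^{-rA}\,dr$, which is skew-symmetric. With $\bar\Gamma=\int_0^1e^{-rA}\Gamma e^{rA}\,dr$, the chain rule gives
$$\mathrm dV=p\langle\Gamma,(\mathrm dS)S^{-1}\rangle=p\langle\bar\Gamma,\mathrm dA\rangle=2p\langle\bar\Gamma XJ^\top,\mathrm dX\rangle.$$
Thus $\nabla V$ is a block of $2p\bar\Gamma XJ^\top$. Since $e^{rA}$ preserves the range of $X$,
$$\|\nabla V\|\le2\pi p\,\|\Gamma P_X\|\,\|X\|. \tag{5}$$
For fixed $Y_0$, the matrices $S(X)Y_0$ lie in a compact set. Hence $V$ satisfies the hypotheses of Lemma B.2.

Let $H=H(Y_0)$ be the polar factor of $Y_0$, which is a nearest orthogonal matrix in operator norm. Since $\|Y_0-S(X)^{-1}G\|=t\|Z\|$, we have $\|S(X)H-G\|\le2t\|Z\|$. So the function $F(X)=\operatorname{dist}(\Pi S(X)H,E)$ satisfies $\mathbb E\,\mathbb E_\nu F\le4\tau$.

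This function takes values in $[0,2]$ and is $4\pi$-Lipschitz in operator norm on $\{\|X\|\le2\}$. Extend it from that set with the same range and Lipschitz constant. Lemma B.2, applied to the extension, gives
$$\mathbb E_\gamma F\le\mathbb E_\nu F+\frac{4\pi}q\mathbb E_\nu\|\nabla V\|+2\gamma(\|X\|>2)+2\nu(\|X\|>2).$$
Average over $Y_0$ and use (5). Then fix a value of $Y_0$ for which $\mathbb E_\gamma F$ is at most its mean. ∎

*Proof (Theorem III.2, part 1).* Let $\beta\le1/16$, $m=\lceil\beta d\rceil$, $q=d$ and $J=J_m$. Let all entries of $X$ be Gaussian. Write $X=\Xi(X^\top X)^{1/2}$, where $\Xi$ is a uniform orthonormal frame independent of $X^\top X$.

By symmetry and (F1), $\mathbb E(X^\top X)^{1/2}=aI$ with $a\ge1/2$ for large $d$. The matrix $\Gamma$ is independent of $X$. Jensen's inequality, (F1) and (3) therefore give
$$\mathbb E\big[\|X\|\|\Gamma P_X\|\big]=\mathbb E\|X\|\;\mathbb E\|\Gamma\Xi\|\le4\,\mathbb E\|\Gamma X\|\le C\Big(\frac\eta{\tau^2}+\frac{\sqrt\beta}\tau\Big).$$
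By (F1) we also have $\mathbb E\|S(X)-S(\Xi)\|\le C\sqrt\beta+o(1)$, and $S(\Xi)=I+\Xi(e^{J_m}-I)\Xi^\top$.

The law of $\Xi$ is unchanged if we multiply it on the right by an independent uniform $U\in O(m)$. By (F5), we may then replace $Ue^{J_m}U^\top$ by a uniform $R'\in SO(m)$ independent of $\Xi$, at cost $o(1)$. So (4) gives
$$\mathbb E\operatorname{dist}\big((I+\Xi(R'-I)\Xi^\top)H,\,E\big)\le C\Big(\tau+\frac\eta{\tau^2}+\frac{\sqrt\beta}\tau\Big)+o(1).$$
Take $\eta=\tau^3$ and $\beta=\tau^4$, with $\tau$ small enough that the right side is at most $\varepsilon$. Fix a value of $\Xi$ for which the conditional expectation is at most $\varepsilon$. Let $K$ be its range, and let $Q_0=H$. ∎

*Proof (Theorem III.2, part 2).* Let $q=p-d$, so that $q\ge\alpha d$ and $p/q\le1+1/\alpha$. Choose $i\le d$ with $\mathbb E|\Gamma e_i|\le\mathbb E\|\Gamma\|_F/\sqrt d$. Let $X=[e_i\ \zeta]$, where $\zeta$ has independent $\mathcal N(0,1/q)$ entries in its last $q$ coordinates and zeros elsewhere. Let $J=\frac\pi2\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ and $\omega=\zeta/|\zeta|$.

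We have $\|\Gamma P_X\|\le|\Gamma e_i|+|\Gamma\omega|$ and $\mathbb E|\Gamma\omega|\le\mathbb E\|\Gamma\|_F/\sqrt q$. The norm $\|X\|=\max(1,|\zeta|)$ is independent of $(\Gamma,\omega)$. So the right side of (4) is at most $4\tau+C_\alpha\eta/\tau^2+o(1)$.

Since $|\zeta|\to1$, the matrix $S(X)$ is within $o(1)$, in expected operator norm, of
$$S_\omega=I-e_ie_i^\top-\omega\omega^\top+e_i\omega^\top-\omega e_i^\top.$$
With $Q_0=\Pi H$ and $\xi=H^\top\omega$, we have $\Pi S_\omega H=Q_\xi$. The vector $\xi$ is uniform on the unit sphere of $\ker Q_0$. Take $\eta=\tau^3$ with $\tau$ small. ∎

## C. Proofs of Theorems III.1 and IV.1

From now on, a *fiber* of $\chi$ means a level set of its restriction to $\mathcal V$.

**Lemma C.1.** *Let $\eta>0$. If $p\ge C_\eta$ and $B+k\le c_\eta dp$, then every description has an $\eta$-large fiber.*

*Proof.* Let $W$ be a $p\times p$ skew-symmetric matrix with independent $\mathcal N(0,1/p)$ entries above the diagonal. By Wigner's theorem, the empirical spectrum of the Hermitian matrix $\mathrm iW$ converges in probability to the semicircle law on $[-2,2]$. Let $F_{\rm sc}$ be its distribution function, and put
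$$\varphi=2\pi F_{\rm sc}-\pi,\qquad\Psi(W)=\exp\big(\mathrm i\,\varphi(\mathrm iW)\big).$$

The function $\varphi$ is odd, so $\Psi(W)\in SO(p)$. It is also $2$-Lipschitz. A Lipschitz function applied to Hermitian matrices keeps its Lipschitz constant in Frobenius norm, so $\Psi$ is $2$-Lipschitz in that norm. The matrix $\Psi(W)$ satisfies the hypothesis of (F5). Hence it can be coupled with a uniform $R\in SO(p)$ so that $\mathbb E\|\Psi(W)-R\|\to0$.

Apply (F3) to $W\mapsto\chi_2(\Pi\Psi(W))$. This gives a level set $E'\subset\mathcal V$ of $\chi_2$ with
$$\mathbb E\operatorname{dist}_F(\Pi\Psi(W),E')^2\le8k/p\le8c_\eta d.$$
Also $\|\Pi\Psi(W)-\Pi R\|_F\le\sqrt d\,\|\Psi(W)-R\|$. For small $c_\eta$ and large $p$, it follows that $\operatorname{dist}_F(\Pi R,E')\le\eta\sqrt d$ with probability at least $1/2$.

The law of $\Pi R$ is at most $2\mu$, so this neighborhood of $E'$ has measure at least $1/4$. The set $E'$ is a union of at most $2^B$ fibers of $\chi$. One of them has a neighborhood of measure at least $2^{-B-2}\ge e^{-\eta^2dp}$. ∎

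Fix a policy, a rate $N$, a point $x_0\in\mathcal S_\theta$ and a fiber $E$. Given a matrix $M$, a unit vector $y$ and $\delta>0$, define the *virtual run* as follows. Feed the policy the value of $\chi$ on $E$ and the states
$$x_{j+1}=x_j+(\delta y+Mu_j)/N,\qquad0\le j<T:=\lfloor2DN/\delta\rfloor+1. \tag{6}$$

**Lemma C.2 (Masking).** *Suppose some $Q\in E$ satisfies*
$$\langle y,Mu_j\rangle\ge-\delta/2\quad\text{and}\quad|(M-Q)u_j|<\sigma-\delta\qquad\text{for all }j<T$$
*along the virtual run. Then the policy is not safe.*

*Proof.* Take $g\equiv Q$ and put $c_j=\delta y+(M-Q)u_j$. Then $|c_j|<\sigma$ and $\langle y,c_j+Qu_j\rangle\ge\delta/2$. The convex set
$$\Omega_j=\{w:|w|\le\sigma,\ \langle y,w+Qu_j\rangle\ge\delta/4\}$$
contains $\sigma y$ and has $c_j$ in its interior.

Choose a Lipschitz function $\psi\ge0$ on $[0,1]$ that vanishes at both ends, has integral one, and has maximum close to one. On $[t_j,t_{j+1}]$ put
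$$w(t)=\sigma y+\psi(Nt-j)(c_j-\sigma y).$$
If the maximum is close enough to one, then $w(t)\in\Omega_j$ for every $j<T$. The function $w$ is Lipschitz on $[0,t_T]$.

The curve $x_t=x_0+\int_0^t(w+Qu)$ passes through the states (6). The function $z(t)=\langle y,x_t\rangle$ increases at rate at least $\delta/4$, so its inverse is Lipschitz. Define
$$f(x)=w\big(z^{-1}(\langle y,x\rangle)\big),$$
and set $f(x)=\sigma y$ when $\langle y,x\rangle$ is outside the range of $z$. This drift satisfies Assumption 1, and $x_t$ is the closed-loop solution of (1). Finally, $z(t_T)-z(0)\ge\delta T/(2N)>D$, so the state leaves $\mathcal S$. ∎

*Proof (Theorem III.1, part 2).* Apply Lemma C.1 and Theorem III.2(2) with $\varepsilon=\sigma/8$. Let $M$ be $Q_0$ with row $i$ set to zero, and take $y=e_i$ and $\delta=\sigma/4$. Then $\langle y,Mu_j\rangle=0$, and the virtual run does not depend on $\xi$.

By Markov's inequality, with probability at least $3/4$ some $Q\in E$ has $\|Q_\xi-Q\|<\sigma/2$. Also $|(M-Q_\xi)u_j|=|\langle\xi,u_j\rangle|$. If all these inner products are at most $\sigma/4$ in absolute value, Lemma C.2 applies. By (F2), safety therefore requires
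$$2T(1-\sigma^2/16)^{(p-d-1)/2}\ge3/4.$$
Since $p-d\ge\alpha p/(1+\alpha)$, this gives $N\ge e^{c_\alpha p}$ for large $p$. ∎

*Proof (Theorem III.1, part 1).* For $p\ge2d$, use part 2. For $d\le p<2d$, restricting to matrices $[Q\ 0]$ reduces the claim to $p=d$.

Let $p=d$. Apply Lemma C.1 and Theorem III.2(1) with $\varepsilon=\sigma/8$, and let $m=\dim K$. Consider the virtual run with $M=RQ_0$, a fixed unit vector $y\in K$, and $\delta=\sigma/2$. We have
$$Mu_j=P_{K^\perp}Q_0u_j+RP_KQ_0u_j.$$

Suppose $T<m$. Apply Gram–Schmidt to the vectors $P_KQ_0u_j$, adding a new direction by a fixed rule whenever a vector depends on the earlier ones. This gives orthonormal $w_0,\dots,w_{T-1}\in K$ whose span contains all these vectors. Each $w_j$ is determined by $Rw_0,\dots,Rw_{j-1}$. Given those images, $Rw_j$ is uniform among the unit vectors of $K$ orthogonal to them, by invariance of Haar measure (compare [10, Theorem 3.1]). So each $Rw_j$ is uniform on the unit sphere of $K$, and
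$$\mathbb E\,\Sigma=T/m,\qquad\text{where }\Sigma=\sum_{j<T}\langle y,Rw_j\rangle^2. \tag{7}$$

Since $|u_j|\le1$, we have $\langle y,Mu_j\rangle^2\le\Sigma$ for every $j$. If $T\le\sigma^2m/32$, then $\Sigma\le\sigma^2/16$ with probability at least $1/2$. With probability at least $3/4$, some $Q\in E$ has $\|M-Q\|<\sigma/2$. Both events occur for some $R$, and Lemma C.2 applies. So safety requires $T>\sigma^2\beta d/32$, which gives $N\ge cd$ for large $d$. ∎

*Proof (Theorem IV.1).* Apply Lemma C.1 and Theorem III.2(1) with $\varepsilon/8$, and let $m=\dim K$. Take $M=RQ_0$ and $f=\sigma y$ for a unit vector $y\in K$. With probability at least $7/8$ over $R$, some $Q\in E$ has $\|M-Q\|\le\varepsilon$. For such $R$, the actual run is (6) with $\delta=\sigma$.

For small $c_\varepsilon$ and large $d$, we have $T\le3m/16$. Identity (7) holds for each value of the policy's random seed, and it does not use the input bound. So $\Sigma\le3/4$ with probability at least $3/4$.

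On that event, the vector $y'=y-\sum_j\langle y,Rw_j\rangle Rw_j$ has norm at least $1/2$ and is orthogonal to every $Mu_j$. Hence
$$|x_T-x_0|\ge\sigma|y'|T/N>D.$$
The two events occur together with probability at least $5/8$. Averaging gives one admissible $R$ for which the exit probability is at least $1/2$. ∎

## D. Proof of Theorem III.3

Put $v=\kappa+1$ and $g_j=g(x_j)$. The state moves at speed at most $v$, and
$$|a_j-g_ju_j|\le\sigma+Lv/N. \tag{8}$$

**Lemma D.1.** *Let $\delta,\ell,N_0$ be positive constants, and let $m\ge1$. Suppose that, for $N\ge N_0$ and while the state is in $\mathcal S$, every time interval of length $\ell$ contains at most $m$ misses. Then Algorithm 1 is safe for $N\ge C_{\delta,\ell,N_0}\,m$.*

*Proof.* Within $\mathcal S$, each step lowers $\phi$ by at most $\Lambda v/N$. A correction that is not a miss raises $\phi$ by at least $\delta/N-\Lambda v^2/(2N^2)$. This is at least $\delta/(2N)$ for large $N$.

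Suppose the first exit time lies in $[t_j,t_{j+1})$. Then $\phi(x_j)\le\Lambda v/N<\theta/2$, so step $j$ is a correction. Let $i$ be the first index of the unbroken sequence of corrections ending at $j$. Then $\phi(x_i)\ge\theta-\Lambda v/N$, and
$$\phi(x_j)\ge\theta-\frac{\Lambda v}N+\frac{(j-i)\delta}{2N}-\frac{\Lambda v+\delta}N\,m\Big(1+\frac{j-i}{N\ell}\Big).$$
If $N/m$ is large enough, the terms in $j-i$ have a nonnegative sum and the others total at least $\theta/2$. This is a contradiction. ∎

**Lemma D.2.** *The list rule, with lists of size at most $m$ satisfying (2), is safe for $N\ge C_\delta m$.*

*Proof.* Between two corrections in one window, $n_j$ changes by at most $\Lambda v\ell$ and $g_j$ by at most $Lv\ell$. By (8), whenever the entry satisfying (2) is played,
$$\langle n_j,a_j\rangle\ge2\delta-(\kappa\Lambda+L)v\ell-Lv/N\ge\delta,$$
provided $\ell$ is a small constant and $N$ is large. The rule never moves past this entry. So every interval of length $\ell$ contains at most $2m$ misses, and Lemma D.1 applies. ∎

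*Proof (Theorem III.3).* For parts 1 and 3, take $\delta=(1-\sigma)/3$, so that $1-\delta=\sigma+2\delta$.

For part 1, let the description name a nearest point $\hat g$ in an operator-norm $\delta$-net of $\mathcal G$. By (F2), this takes at most $Cdp$ bits. The single input $\hat g^\top n/|\hat g^\top n|$ satisfies (2). For part 3, let the list be a $\delta$-net of the unit sphere of $\mathbb R^p$. Its point nearest to $g^\top n/|g^\top n|$ satisfies (2). Lemma D.2 proves both parts.

For part 2, use the perceptron rule. For large $N$, the right side of (8) is at most $(1+\sigma)/2$. Since $g_j$ is square, $|g_ju_j|\ge1$, and so
$$\langle g_ju_j,a_j\rangle\ge|g_ju_j|\Big(|g_ju_j|-\frac{1+\sigma}2\Big)\ge\frac{1-\sigma}2=2\kappa\delta.$$
At a miss, $\langle Au_j,a_j\rangle\le\kappa\delta$. Hence $\langle g_j-A,\,a_ju_j^\top\rangle\ge\delta$.

Clipping is the Frobenius projection onto a convex set that contains $g_j$. Since $|a_j|\le v$, each update lowers $\|A-g_j\|_F^2$ by at least $\delta^2/v^2$. This quantity lies in $[0,4\kappa^2d]$, and replacing $g_j$ by $g_{j+1}$ raises it by at most $4\kappa Lvd/N$. So every unit time interval contains at most $Cd$ misses. Apply Lemma D.1. ∎

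## E. Proof of Theorem III.4

*Proof (lower bound).* Some fiber $E$ has $\mu(E)\ge2^{-B}$. Put $\lambda=2^{B/d}$. For a subspace $K\subset\mathbb R^d$ and a matrix $M\in P_{K^\perp}\mathcal V$, let $\mu_{K,M}$ be the uniform law on $\{Q\in\mathcal V:P_{K^\perp}Q=M\}$. Choose $(K,M)$ with the least dimension $r=\dim K\ge1$ for which
$$\mu_{K,M}(E)\ge\lambda^{-r}.$$
The choice $K=\mathbb R^d$ shows that such a pair exists. Let $\nu$ be $\mu_{K,M}$ conditioned on $E$.

Fix a unit vector $z\in K$. Under $\mu_{K,M}$, the vector $w=Q^\top z$ is uniform on the unit sphere of $\ker M$, which has dimension $p-d+r$. Given $w$, the law of $Q$ is $\mu_{K\cap z^\perp,\,M+zw^\top}$. This law gives $E$ mass at most $\lambda^{-(r-1)}$, by minimality if $r>1$ and trivially if $r=1$. So under $\nu$, the density of $w$ is at most $\lambda$. By (F2),
$$\nu\{\langle z,Qu\rangle\ge s\}\le\lambda(1-s^2)^{(p-d)/2}\qquad(|u|\le1,\ 0<s<1).$$

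Consider the virtual run with this $M$, any unit vector $y\in K$, and $\delta<\sigma/2$. It does not depend on $Q$, and $\langle y,Mu_j\rangle=0$. We have $Q-M=P_KQ$. If $|P_KQu_j|\ge\sigma-\delta$, then some $z$ in a fixed $\delta$-net of the unit sphere of $K$ has $\langle z,Qu_j\rangle\ge\sigma-2\delta$. By Lemma C.2 and a union bound, safety requires
$$T\,2^{B/d}\,(3/\delta)^d\,\big(1-(\sigma-2\delta)^2\big)^{(p-d)/2}\ge1.$$
For $b<b^*$, let $p\to\infty$ and then $\delta\to0$. This gives $\liminf p^{-1}\log_2N^*\ge b^*-b$. ∎

The upper bound uses the random covering argument of rate–distortion theory, in operator norm.

**Lemma E.1.** *Fix $r\in(0,1)$. As $p\to\infty$ with $d/p\to0$, the operator-norm unit ball of $\mathbb R^{d\times p}$ can be covered by $r^{-dp}e^{o(dp)}$ balls of radius $r$.*

*Proof.* Fix $0<a<a'<r$, and let $Z$ be $d\times p$ with independent $\mathcal N(0,1/p)$ entries. For $\|Q\|\le1$, put
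$$W=\sqrt{1-a^2}\,Z,\qquad W_Q=(1-a^2)Q+a\sqrt{1-a^2}\,Z.$$
The formula for Gaussian relative entropy gives
$$\mathrm{KL}(W_Q\|W)=\tfrac{dp}2(a^2-1-\ln a^2)+\tfrac p2(1-a^2)\|Q\|_F^2\le dp\ln(1/a).$$

By (F1), $\|ZZ^\top-I\|$ and $\|QZ^\top\|$ tend to zero in probability, uniformly in $Q$. Expanding $(Q-W_Q)(Q-W_Q)^\top$ shows that $\|Q-W_Q\|\le a'$ with probability $1-o(1)$. For any laws $P,P'$ and any event $\mathcal A$, we have $P(\mathcal A)\ln(1/P'(\mathcal A))\le\mathrm{KL}(P\|P')+\ln2$. Hence
$$\Pr[\|Q-W\|\le a']\ge a^{(1+o(1))dp}.$$

An $(r-a')$-net of the unit ball has $e^{O(dp)}$ points. With positive probability, $O(dp)\,a^{-(1+o(1))dp}$ independent copies of $W$ come within $a'$ of every net point. Let $a\uparrow r$. ∎

*Proof (upper bound).* Fix a small $\delta>0$ and put $r_0=\sqrt{1-(\sigma+3\delta)^2}$. If $w$ is a unit vector and $|w-z|\le r_0$, then $z\neq0$ and
$$\langle w,z/|z|\rangle\ge\sigma+3\delta. \tag{9}$$

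Suppose first that $b>0$, and fix $r\in(2^{-b},1)$. Write $g=PQ$ with $P=(gg^\top)^{1/2}$ and $Q\in\mathcal V$. The description names two matrices:

- a center $\hat Q$ from Lemma E.1 with $\|Q-\hat Q\|\le r$;
- a net point $\hat P$ with $I\preceq\hat P\preceq\kappa I$ and $\|P-\hat P\|\le\delta$.

This takes $dp\log_2(1/r)+o(dp)+O(d^2)$ bits, which is eventually at most $B$.

Given $n$, put $n'=\hat Pn/|\hat Pn|$. The unit vector $w=Q^\top n'$ lies in the known ball of radius $r$ about $\hat Q^\top n'$. Cover that ball by $m$ balls of radius $r_0$, and list their normalized nonzero centers. We can take $m=1$ if $r\le r_0$. Otherwise Lemma E.1 with one row gives $m=(r/r_0)^pe^{o(p)}$. By (9), some listed input satisfies
$$\langle n,gu\rangle\ge|\hat Pn|\,\langle w,u\rangle-\delta\ge\sigma+2\delta.$$

If $b=0$, use no description. Apply the same covering, with $r=1$, to the unit ball, which contains $w=g^\top n/|g^\top n|$.

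In both cases Lemma D.2 gives $N^*\le C_\delta m$. If $b>b^*$, we can choose $r$ and $\delta$ with $r\le r_0$, so $N^*=O(1)$. If $b<b^*$, letting $r\to2^{-b}$ and $\delta\to0$ gives $\limsup p^{-1}\log_2N^*\le b^*-b$. ∎
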